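# THE MINIMUM CHOLESKY STORAGE OF PERIODIC SPARSITY PATTERNS IN TOTAL VARIATION-BASED IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how sparse the Cholesky factors in interior-point methods for image restoration can be made by reordering, and which feature of a formulation decides this. We prove that for every connected, doubly periodic sparsity pattern of bounded degree, planar or not, the least number of structural nonzeros on an $n\times n$ image is $(c(W)+o(1))n^2\log_2 n$. The constant depends only on the Newton polygon $W$ of the pattern. It lies between 1.82 and 2.52 times the area of $W$, and we find it exactly when $W$ is a parallelogram. As an application, we show that the dual second-order cone formulation of total variation denoising given by Goldfarb and Yin needs asymptotically less storage than their primal formulation, when both are ordered optimally. The exact dual constant remains open.

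**Key words.** total variation, second-order cone programming, minimum fill, nested dissection, periodic graphs, Newton polygon.

**AMS subject classifications.** 65F50, 68U10, 90C51, 49Q20.

## 1. Introduction

An interior-point method for image restoration factorizes a large sparse matrix at every iteration, and the size of the factor limits the images that it can handle. In [10], Goldfarb and Yin wrote total variation (TV) denoising of an $n\times n$ image as a second-order cone program (SOCP) in a primal and in a dual form. For the primal form, they showed that nested dissection stores the factor of the sparse part of the normal matrix in $(31/4)n^2\log_2 n+O(n^2)$ locations. They remarked that the dual form, whose graph is different, can be analyzed similarly. They also gave SOCP formulations of models with wider stencils.

This raises a question. If every formulation is given its best ordering, which needs the least storage, and what property of the formulation determines the answer?

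Nested dissection and the constant $31/4$ are due to George [7]. Hoffman, Martin and Rose [11] proved that the order $n^2\log n$ cannot be improved on regular grids. Extensions to other graphs can be found in [5, 8, 13]. These results determine the optimum up to a constant or a logarithmic factor, which is too coarse to compare two formulations. We know of no published proof that a leading constant exists.

We show here that it exists for every connected, doubly periodic graph $G$ of bounded degree, and that it depends only on a lattice polygon $W$ computed from one period of $G$. If $\mu(G_n)$ is the least number of structural nonzeros in a Cholesky factor for the $n\times n$ piece of $G$, then

$$\mu(G_n)=(c(W)+o(1))\,n^2\log_2 n. \tag{1.1}$$

Writing $|W|$ for the area and $\kappa_0=4+5/\sqrt2$, we have

$$(2\sqrt2-1)|W|\le c(W)\le \tfrac13\kappa_0|W|, \tag{1.2}$$

and $c(W)=\kappa_0|W|/4$ if $W$ is a parallelogram. The primal formulation of [10] gives a square and the dual formulation gives a hexagon. We prove that

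$$5.48<c_{\rm dual}\le 7.4<c_{\rm primal}=\kappa_0=7.5355\ldots \tag{1.3}$$

The dual ordering uses bent separators. All of these results are asymptotic and concern storage only. We do not estimate the $o(1)$ term or the number of multiplications.

Several ideas come from elsewhere. The convex hull of a stencil governs vertex isoperimetry in lattices, by work of Ruzsa (see [2]). Newton polygons describe periodic flows in the dimer model [12]. Elimination on line graphs is related to trees of edge cuts in [14]. Passing from lattice energies to partitions of finite perimeter is a standard device in homogenization. The difficulty here is that storage is a quadratic, nonlocal function of the separators, and that all length scales contribute equally to it.

Section 2 defines $W$. In section 3 we reformulate the ordering problem as a problem of dissecting a square and prove (1.1). Section 4 bounds $c(W)$, using for parallelograms an inequality proved in the Appendix. Section 5 compares the primal and dual formulations. Finally, section 6 treats other restoration models.

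## 2. Notation and Preliminaries

Logarithms are to base 2. Distances and diameters are measured in the maximum norm, and lengths of curves are Euclidean unless stated otherwise.

For a finite graph, $\mu$ denotes the least number of nonzeros in the Cholesky factor over all symmetric orderings, with cancellation ignored. It does not increase on passing to a subgraph. Let $N(S)$ be the set of vertices outside $S$ that have a neighbor in $S$. Given an ordering, let $S_v$ be the component containing $v$ of the graph induced by $v$ and its predecessors. The column of $v$ has its nonzeros at $v$ and $N(S_v)$.

We use the following standard facts [3].

- The filled graph of any ordering is chordal. A perfect elimination ordering of a chordal supergraph creates no fill outside that supergraph.
- A chordal graph has a perfect elimination ordering that ends with any prescribed clique.
- The maximal cliques of a chordal graph form a *clique tree*, in which the cliques containing any given vertex form a subtree.

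A chordal graph also has a clique whose removal leaves no component with more than half of the vertices [9].

A *periodic graph* $G$ is a connected graph of bounded degree on $\mathbb Z^2\times\Lambda$, with $\Lambda$ finite, that is invariant under translation by $\mathbb Z^2$. A vertex $v=(x_v,i)$ has position $x_v$ and type $i$. The graph $G_n$ is induced by the positions in $\{1,\dots,n\}^2$.

The letter $C$ denotes constants that depend only on $G$. We fix an integer $a$ such that adjacent vertices are at distance at most $a$, and any two vertices at distance at most 1 are joined by a path that stays within distance $a$ of both.

The *quotient* of $G$ is the directed multigraph on $\Lambda$ with an arc $i\to j$ of displacement $z$ whenever $(0,i)$ is adjacent to $(z,j)$. A *packing* is a set of vertex-disjoint directed cycles in the quotient. Loops, 2-cycles and the empty set are allowed.

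**Definition 2.1.** *The Newton polygon $W$ of $G$ is the convex hull of the total displacements of all packings. We write $h(\nu)=\max_{z\in W}\langle z,\nu\rangle$.*

The name reflects the fact that packings index the terms in the determinant of the symbol of a periodic matrix with graph $G$. We have $W=-W$, and $W$ has interior points because $G$ is connected. The next lemma identifies $h(\nu)$ as the number of vertices per unit length in a best separator with normal $\nu$.

**Lemma 2.2.** *Let $\nu$ be a Euclidean unit vector.*

*(i) There are numbers $\alpha_i\le\beta_i$ in $[-C,C]$ with $\sum_{i\in\Lambda}(\beta_i-\alpha_i)=h(\nu)$ such that the intervals $I_v=\langle\nu,x_v\rangle+[\alpha_i,\beta_i]$, where $i$ is the type of $v$, intersect for adjacent vertices.*

*(ii) There is a family of vertex-disjoint, doubly infinite periodic paths, each within distance $C$ of a line. A segment of length $\ell$ with normal $\nu$ is crossed transversally by at least $h(\nu)\ell-C$ of these lines, counted with multiplicity.*

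*Proof.* Add a loop of displacement zero at every type. Then $h(\nu)$ is the value of an assignment problem with weights $\langle\nu,z\rangle$. Its dual gives numbers with $\sum(\beta_i-\alpha_i)=h(\nu)$ and $\beta_i-\alpha_j\ge\langle\nu,z\rangle$ on every arc. The added loops give $\alpha_i\le\beta_i$. An arc and its reverse show that adjacent intervals intersect. Since the quotient is connected, subtracting a common constant makes all the numbers bounded.

For (ii), take an optimal packing and delete its cycles of weight zero. The lifts of a remaining cycle with displacement $z$ follow the lines $x+\mathbb Rz$, $x\in\mathbb Z^2/\mathbb Zz$. The number of these that cross the segment differs from $\ell\langle\nu,z\rangle$ by at most $C$. Sum over the cycles. ∎

**Lemma 2.3.** *Let $S$ be connected in $G_n$ and contain at most half of its vertices. If some $v\in S$ is at distance at least $t$ from the boundary of the image, then $\min(\operatorname{diam}S,t)\le C(1+|N(S)|)$.*

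*Proof.* Call a row or column of $\{a+1,\dots,n-a\}^2$ clean if no vertex of $N(S)$ is within distance $a$ of it. At most $C|N(S)|$ rows and columns are not clean. We may assume that $1+|N(S)|$ is less than a small multiple of $n$. Then clean rows and clean columns exist, and together they hold more than half of the vertices.

Any two of these vertices are joined by a path avoiding $N(S)$. Hence either all of them lie in $S$ or none does, and the size of $S$ rules out the first case. A path in $S$ starting at $v$ visits at least $\min(\operatorname{diam}S,t)/C-C$ different rows or columns of the inner square, none of which is clean. ∎

## 3. Dissection Formulation

A *dissection* consists of a partition of the unit square into pieces $E_1,\dots,E_r$, each a finite union of polygons, and a tree with leaves $0,1,\dots,r$. Leaf 0 represents the exterior $E_0$ of the square.

For a pair $e=\{i,j\}$, let $\ell_e$ be the *$h$-length* of the interface between $E_i$ and $E_j$, that is, the integral of $h(\nu)$ over it, where $\nu$ is the normal. Write $e\sim e'$ if the tree paths joining the two pairs have a common vertex. The *cost* of the dissection is the sum over ordered pairs

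$$\Gamma=\frac12\sum_{e\sim e'}\ell_e\ell_{e'}. \tag{3.1}$$

Let $L$ be the total length of the interfaces. The dissection has *mesh* $\delta$ if $E_1,\dots,E_r$ have diameter at most $\delta$.

**Definition 3.1.** *$c(W)$ is the infimum of the numbers $c$ for which there are dissections with meshes $\delta\to0$ such that*

$$\Gamma\le(c+o(1))\log(1/\delta),\qquad \delta L=o(\log(1/\delta)).$$

This definition makes sense for any convex body $W=-W$, and $c(W)$ is monotone in $W$.

**Theorem 3.2.** *For every periodic graph $G$ with Newton polygon $W$,*

$$\lim_{n\to\infty}\frac{\mu(G_n)}{n^2\log n}=c(W).$$

We prove the two inequalities in turn.

### 3.1. From Dissections to Orderings

Let $F(n)$ be the minimum of $\sum_v(1+|N(S_v)|)$ over orderings of $G_n$, where neighbors are now counted in the infinite graph $G$. Thus $\mu(G_n)\le F(n)$. Let $B$ be the set of neighbors of $G_n$ in $G$.

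Fix a dissection with mesh $\delta<1/2$. We show that for all large $n$,

$$F(n)\le\bigl(\Gamma+C(1+\delta L)\bigr)n^2+\sum_kF(n_k),\qquad n_k\le\delta n,\quad\sum_kn_k^2\le n^2. \tag{3.2}$$

By induction, (3.2) gives

$$\limsup_{n\to\infty}\frac{F(n)}{n^2\log n}\le\frac{\Gamma+C(1+\delta L)}{\log(1/\delta)},$$

and the upper bound in Theorem 3.2 follows. In this subsection, constants in $O(\cdot)$ may depend on the dissection.

We may assume that the union $\Sigma$ of the interfaces is connected. Indeed, consider the component of $\Sigma$ that contains the boundary of the square. In each of its bounded faces, a thin collar along the boundary belongs to a single piece. Giving the whole face to that piece increases no diameter and no $\ell_e$.

*The main separators.* Dilate the dissection to side $n-C$ and center it in the image. Label each edge of $G$ by the index of a piece containing one of its ends.

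We modify this rule within distance $C$ of each segment $\sigma$ of $\Sigma$, except within distance $O(1)$ of its endpoints. Let $\nu$ be the normal of $\sigma$. Translate $\sigma$ by a vector in $[0,1]^2$, and let $\theta$ be the value of $\langle\nu,\cdot\rangle$ on the translate. Label an edge $uv$ by the piece on the negative side of $\sigma$ if $\min(I_u\cap I_v)<\theta$, and by the piece on the positive side otherwise. The two rules agree beyond a bounded distance from $\sigma$.

A vertex along $\sigma$ can see both labels only if $\theta\in I_v$. The vertices of type $i$ that satisfy this condition and project onto the translated segment are the lattice points of a rectangle of area $(\beta_i-\alpha_i)|\sigma|$. Averaging over the translation shows that some choice gives at most $h(\nu)|\sigma|$ such vertices in all. Consequently at most $n\ell_e+O(1)$ vertices see exactly the pair of labels $e$, and $O(1)$ vertices see more than two labels.

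Let $U$ consist of the vertices of $G_n$ that see label 0 or more than one label. We take the margin wide enough that $B$ and the outermost positions of $G_n$ see only label 0. Then $|U\cup B|\le CLn$, and $U$ lies within distance $C$ of $\Sigma$. Each component of $G_n-U$ sees one label and has diameter at most $\delta n+C$.

For $v\in U\cup B$, let $\tau_v$ be the subtree spanned by the labels that $v$ sees. Number $U$ after the rest of $G_n$, in order of decreasing distance from $\tau_v$ to leaf 0. With $B$ appended, this is a perfect elimination ordering of the intersection graph of the $\tau_v$. That graph contains the graph left by eliminating $G_n-U$, because the neighbors of each component share its label.

Hence the columns of $U$ have at most $(\Gamma+C)n^2$ nonzeros. The term $Cn^2$ covers the pairs in which one vertex sees only label 0.

*Return to squares.* The *wall* of a lattice square consists of its vertices within distance $a$ of its complement. The rest of the square is its *core*. Choose a power of two $r_0\in(\delta n/2,\delta n]$. Begin with the dyadic squares of side $r_0$ that meet the image, and repeatedly quarter every square whose core meets $U$.

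First eliminate, optimally, the cores of the final squares that lie in the image. This gives the sum in (3.2). Next eliminate the wall vertices in $G_n-U$ by increasing *level*, the side of the largest selected square in whose wall they lie.

Let $v$ have level $r$. Then $S_v$ lies within distance $Cr$ of $v$. For $r<r_0$ this is because $S_v$ stays in the core of the parent square. For $r=r_0$ it is because $S_v$ stays in a component of $G_n-U$. The column of $v$ therefore contains at most $Cr$ wall vertices, together with vertices of $U\cup B$ within distance $Cr$.

If $N_r$ squares of side $r$ were selected, level $r$ thus costs at most

$$C(r^2N_r+rLn).$$

We have $N_{r_0}\le C/\delta^2$. For $r<r_0$ we have $N_r\le CLn/r$, since the selected squares lie within distance $Cr$ of a connected set of length at most $Ln$. Summing over $r$ gives $C(1+\delta L)n^2$ and proves (3.2).

### 3.2. From Orderings to Dissections

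Let $c_*=\liminf\mu(G_n)/(n^2\log n)$, which we may assume finite, and let $n\to\infty$ along a sequence attaining it. Fix an integer $J\ge2$ and put $\delta=2^{-J}$. We construct a dissection of mesh $2\delta$ with

$$\Gamma\le c_*J+CJ^{2/3},\qquad\delta L\le CJ^{1/3}. \tag{3.3}$$

Letting $J\to\infty$ then gives $c(W)\le c_*$.

*Step 1: choice of a scale and a square.* Take an optimal filled graph of $G_n$. Choose a clique $K$ whose removal leaves no component with more than half of the vertices, and a perfect elimination ordering that ends with $K$. Note that $|K|\le Cn\sqrt{\log n}$.

For $v\notin K$ put $b_v=1+|N(S_v)|$ and $d_v=\operatorname{diam}S_v$. For $v\in K$ put $d_v=\infty$. Then $d_u\le d_v$ for $u\in S_v$, and $d_u\ge d_v$ for $u\in N(S_v)$. Call a vertex *inner* if it is at distance at least $n'=n/\log n$ from the boundary. Lemma 2.3 gives

$$\sum_{v\notin K}b_v\le(c_*+o(1))n^2\log n,\qquad\sum_{v\text{ inner}}\min(d_v,n')\le Cn^2\log n. \tag{3.4}$$

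Choose $\rho$ uniformly among the $(1+o(1))\log n$ powers of two in $[\log n,n']$. Then choose $Q$ uniformly among the $(1+o(1))n^2$ lattice squares of side $\rho$ that consist of inner vertices. Put

$$U=\{v\in Q:d_v>\delta\rho\},\qquad U'=\{v\in Q:d_v>\rho\},$$

$$X=\frac1{\rho^2}\sum_{v\in U\setminus U'}b_v,\qquad X'=\frac1{\rho^2}\sum_{v\in U\setminus U'}|S_v\cap N(Q)|,\qquad Y=\frac{\delta|U|+|U'|}{\rho}.$$

Given $\rho$, a vertex lies in $Q$ with probability at most $(1+o(1))\rho^2/n^2$, and in $N(Q)$ with probability at most $C\rho/n^2$. Each $v$ satisfies $\delta\rho<d_v\le\rho$ for at most $J$ values of $\rho$. Hence $\mathbb EX\le(c_*+o(1))J$.

The contribution of an inner vertex $v$ to $\mathbb E(X'+Y)$ is at most

$$\frac{C}{n^2\log n}\Bigl(\sum_{\rho\ge d_v}\frac{d_v^2}{\rho}+\sum_{\delta\rho<d_v}\delta\rho+\sum_{\rho<d_v}\rho\Bigr)\le\frac{C\min(d_v,n')}{n^2\log n}.$$

By (3.4), $\mathbb E(X'+Y)\le C$. For each large $n$ we can therefore fix $\rho$ and $Q$ so that

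$$X+X'+J^{2/3}Y\le c_*J+CJ^{2/3}.$$

In particular, $Y\le CJ^{1/3}$.

Restrict $G$ to $Q\cup N(Q)$, make $N(Q)$ a clique, and eliminate $Q$ in the inherited order. Let $H$ be the chordal graph induced on $U\cup N(Q)$ by the filled graph. The later neighbors of $v\in U\setminus U'$ lie in $N(S_v)\cup(S_v\cap N(Q))$. Those of $v\in U'$ lie in $U'\cup N(Q)$. Thus

$$|E(H)|\le\rho^2(X+X')+(|U'|+C\rho)^2\le(c_*J+CJ^{2/3})\rho^2. \tag{3.5}$$

Let $D$ be a component of $Q\setminus U$ and let $v$ be its last vertex. Then $D\subset S_v$, so $\operatorname{diam}D\le\delta\rho$. A neighbor of $D$ in $U$ cannot precede $v$, since it would then lie in $S_v$. Hence $N(D)$ is a clique of $H$.

*Step 2: a limiting partition.* Call a position in $Q$ good if its distance from $U\cup N(Q)$ exceeds $a$. At most $C(|U|+\rho)$ positions are not good. All vertices at one good position, or at two adjacent good positions, belong to the same component of $Q\setminus U$.

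For each component $D_i$, take the union of the pixels at its good positions, and rescale $Q$ to the unit square. Number the resulting sets by decreasing area. Their perimeters have sum at most $CJ^{1/3}/\delta$, and their areas have sum tending to 1, since $\rho\to\infty$. By the isoperimetric inequality, the $i$th area is $O(i^{-2})$ uniformly in $n$.

Compactness in $BV$ [1, Theorem 3.39] now gives a subsequence along which these sets converge in $L^1$ to a partition $E_1,E_2,\dots$ of the square. Each $E_i$ lies in a square of side $\delta$, and

$$\sum_i\operatorname{Per}(E_i)\le CJ^{1/3}/\delta. \tag{3.6}$$

We define $\ell_e$ for this partition using reduced boundaries.

Fix $r$. In a clique tree of $H$, attach leaf $i$, for $1\le i\le r$, to a clique containing $N(D_i)$. If there is no component $D_i$, attach it anywhere. Attach leaf 0 to a clique containing $N(Q)$. There are finitely many possible relations $\sim$ on pairs of leaves, so we may assume that the relation does not depend on $n$.

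*Step 3: disjoint paths.* We claim that

$$\frac12\sum_{e\sim e'}\ell_e\ell_{e'}\le\liminf\frac{|E(H)|}{\rho^2}, \tag{3.7}$$

where $e$ and $e'$ range over pairs in $\{0,\dots,r\}$. Let $D_0$ be the complement of $Q$, and let $\varepsilon>0$.

By De Giorgi's structure theorem and the Vitali–Besicovitch covering theorem [1, Theorems 3.59 and 2.19], there are finitely many disjoint closed discs, each assigned to a pair $\{i,j\}$, with the following properties.

- A disc of radius $t$ has a diameter, with normal $\nu$, such that $E_i$ and $E_j$ fill the two half discs up to area $\varepsilon t^2$.
- The sum of $2t\,h(\nu)$ over the discs assigned to $e$ is within $\varepsilon$ of $\ell_e$.
- Discs assigned to pairs not containing 0 lie inside the square.

Dilate one disc by $\rho$, and take the paths of Lemma 2.2(ii) whose lines cross its diameter. On each path keep the stretch that extends a length $\sqrt\varepsilon\,t\rho$ along the line on both sides of the crossing. For large $n$, at most $C\sqrt\varepsilon\,t\rho$ stretches leave the disc.

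Each remaining stretch has at least $\sqrt\varepsilon\,t\rho/C$ vertices in each half disc. At most $C\varepsilon t^2\rho^2$ vertices of the half discs fail to lie in $D_i$ and $D_j$, respectively. The stretches are disjoint, so all but $C\sqrt\varepsilon\,t\rho$ of them meet both $D_i$ and $D_j$.

Summing over the discs, we obtain for every $e=\{i,j\}$ at least $(\ell_e-O(\sqrt\varepsilon))\rho$ paths from $D_i$ to $D_j$, all mutually disjoint. The implied constant may depend on $J$. A path to $D_0$ is stopped at its first vertex in $N(Q)$.

Because every $N(D)$ is a clique, the vertices of such a path that lie in $H$ form a connected set in $H$. This set meets the cliques to which leaves $i$ and $j$ are attached, so it meets every clique on the tree path between them. If $e\sim e'$, a path for $e$ and a different path for $e'$ therefore meet a common clique and are joined by an edge of $H$. Different pairs of paths give different edges. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (3.7).

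*Step 4: polygons.* We use the approximation theorem of [4]. A partition of a square into finitely many sets of finite perimeter is an $L^1$ limit of polygonal partitions for which, on each interior interface, the integral of any continuous nonnegative even function of the normal converges. The interfaces with $E_0$ then converge too, by continuity of traces under strict convergence [1, Theorem 3.88].

Apply this to $E_1,\dots,E_r$ and $\bigcup_{i>r}E_i$. Intersect the approximant of $E_i$, $i\le r$, with a square of side at most $2\delta$ containing a neighborhood of $E_i$. The part removed has vanishing area. It also has vanishing perimeter, by convergence of perimeters, if the square is chosen by Fubini's theorem so that the new cut is short.

The removed parts and the approximant of $\bigcup_{i>r}E_i$ form a remainder. By (3.6), its area and perimeter can be made less than any $\eta>0$. Cut it along a grid of spacing $\delta$, translated so that the cuts have length at most $2\eta/\delta$, and attach the new pieces to any interior vertex of the tree. The added cost tends to zero with $\eta$.

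Now (3.5)–(3.7) give (3.3). This completes the proof of Theorem 3.2. ∎

## 4. Bounds on the Storage Constant

Refining the tree of a dissection to a binary tree rooted at leaf 0 does not increase the cost. Each interior node then cuts a set $A$ into two sets $A_1,A_2$. Let $P$ be the $h$-length of $\partial A$ and $s$ that of the cut. Two tree paths meet exactly when the top vertex of one lies on the other. Therefore

$$\Gamma=\tfrac12P_{\rm root}^2+\sum_{\rm cuts}\bigl(sP+\tfrac12s^2\bigr). \tag{4.1}$$

We call $sP+s^2/2$ the cost of a cut. If an invertible linear map $T$ is applied to both $W$ and the pieces, then $h$-lengths and areas are both multiplied by $|\det T|$.

Upper bounds come from finite systems of polygonal *tiles*. A *copy* of a tile $A$ is its image under a translation, a linear symmetry of $W$ and a dilation by some $k>0$. Given numbers $\kappa>0$ and $\psi_A$, assign to this copy the value

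$$\Psi=k^2\bigl(\psi_A+\kappa|A|\log k\bigr). \tag{4.2}$$

**Lemma 4.1.** *Suppose that each tile $A$ can be divided by finitely many successive cuts into two or more copies of tiles, so that the cost of the cuts plus the values of the parts is at most $\psi_A$. Then $c(W)\le\kappa$.*

*Proof.* Since areas add, the hypothesis holds for every copy, with $\Psi$ in place of $\psi_A$. Start with a copy containing the unit square. Divide repeatedly, discarding parts that miss the square and stopping at parts of diameter at most $\delta$.

The retained final parts have size comparable to $\delta$ and total area $1+O(\delta)$. Their values therefore sum to $-\kappa\log(1/\delta)+O(1)$. At each dyadic scale $k$, only $O(1/k)$ parts are discarded or meet the boundary of the square. Hence the discarded values sum to $O(1)$, and intersecting all parts with the square adds $O(1)$ to (4.1). Telescoping gives $\Gamma\le\kappa\log(1/\delta)+O(1)$, and $L=O(1/\delta)$. ∎

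**Theorem 4.2.** *Every convex body $W=-W$ in the plane satisfies (1.2). If $W$ is a parallelogram, then $c(W)=\kappa_0|W|/4$.*

*Proof.* For $W=[-1,1]^2$, use a single $\sqrt2\times1$ rectangle as the tile and halve it. The cut costs $2\sqrt2+5/2=\kappa_0/\sqrt2$, and both parts are copies with $k=1/\sqrt2$. Lemma 4.1 applies with $\kappa=\kappa_0$ and $\psi=0$. Linear images of this tile give $c(W)\le\kappa_0|W|/4$ for all parallelograms.

Every centrally symmetric convex body lies in a concentric parallelogram of at most $4/3$ its area [15]. This gives the upper bound in (1.2).

For the lower bounds, put

$$\Theta(p_0,p_1,p_2)=\tfrac12(p_0+p_1+p_2)^2-p_0^2-p_1^2-p_2^2.$$

At a cut, let $p_0,p_1,p_2$ be half the $h$-perimeters of $A,A_1,A_2$. They satisfy the triangle inequalities, and $s=p_1+p_2-p_0$. The cost of the cut equals $\Theta-p_0^2+p_1^2+p_2^2$, so telescoping (4.1) gives

$$\Gamma\ge\sum_{\rm cuts}\Theta(p_0,p_1,p_2). \tag{4.3}$$

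On the convex cone defined by the triangle inequalities, all partial derivatives of $\Theta$ are nonnegative. We may therefore replace $(p_0,p_1,p_2)$ in (4.3) by any smaller triple in that cone.

Let $m_0,m_1,m_2$ be the three areas. The binary entropy of $\theta$ is at most $2\sqrt{\theta(1-\theta)}$ [16], which means that

$$2\sqrt{m_1m_2}\ge m_0\log m_0-m_1\log m_1-m_2\log m_2.$$

The final pieces have area at most $\delta^2$, so

$$\sum_{\rm cuts}\sqrt{m_1m_2}\ge\log(1/\delta). \tag{4.4}$$

Wulff's inequality [6] states that $p_i\ge\sqrt{|W|m_i}$. With $z=2\sqrt{m_1m_2}/m_0\in[0,1]$, concavity of the square root gives

$$\Theta(\sqrt{m_0},\sqrt{m_1},\sqrt{m_2})=m_0\bigl(\tfrac z2+\sqrt{1+z}-1\bigr)\ge(2\sqrt2-1)\sqrt{m_1m_2}.$$

Together with (4.3) and (4.4), this proves the lower bound in (1.2).

Finally, let $W=[-1,1]^2$. If the projections of a set $A$ on the axes have measures $a$ and $b$, put $q(A)=a+b$ and $\omega(A)=(a^2+b^2)/4$. Half the $h$-perimeter of $A$ is at least $q(A)$, and $q(A_i)\le q(A)\le q(A_1)+q(A_2)$. In the Appendix we prove that

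$$\Theta\bigl(q(A),q(A_1),q(A_2)\bigr)+\omega(A)-\omega(A_1)-\omega(A_2)\ge\kappa_0\sqrt{m_1m_2}. \tag{4.5}$$

Summing gives $\Gamma\ge\kappa_0\sum\sqrt{m_1m_2}-\omega({\rm root})$, whatever the shape of the root. For any parallelogram $W$, a linear change of variables and (4.4) therefore give

$$\Gamma\ge\tfrac14\kappa_0|W|\log(1/\delta)-O(1).\qquad∎$$

## 5. Primal/Dual Comparison

As in [10, section 4], we consider the sparse part of the normal matrix. The low-rank terms due to the one large cone are handled separately.

In the primal formulation [10, (3.2)] there is one constraint for each pair of adjacent pixels. Two constraints are coupled if they share a pixel. The quotient has two types, with loops $\pm e_1$ and $\pm e_2$ respectively, and its 2-cycles have displacements in $\{-1,0,1\}^2$. Hence

$$W_{\rm primal}=[-1,1]^2.$$

In the dual formulation [10, (3.16)], the cone at pixel $x$ couples its own normalization constraint with the divergence constraints at $x$, $x+e_1$ and $x+e_2$. Hence

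$$W_{\rm dual}=\operatorname{conv}\{\pm e_1,\pm e_2,\pm(e_1-e_2)\},\qquad|W_{\rm dual}|=3.$$

In both cases the actual graph contains $G_{n-1}$ and, apart from an isolated vertex, is contained in $G_n$. Theorem 3.2 therefore applies to it.

**Theorem 5.1.** *The optimal storage constants of the two formulations satisfy*

$$3(2\sqrt2-1)\le c_{\rm dual}\le7.4<c_{\rm primal}=4+5/\sqrt2.$$

*In particular, for all large $n$, some ordering of the dual matrix gives a sparser factor than every ordering of the primal matrix.*

*Proof.* Everything except $c_{\rm dual}\le7.4$ follows from Theorem 4.2. We apply Lemma 4.1 with $\kappa=7.4$.

For $W_{\rm dual}$, a segment with vector $(x,y)$ has $h$-length $\max(|x|,|y|,|x+y|)$. The maps taking $(x,y)$ to $(y,x)$, to $(-x,-y)$ and to $(x,-x-y)$ are symmetries. Define

$$(a,b;t)=\{0\le x\le a,\ 0\le y\le b,\ x+y\le a+b-t\},\qquad(a,b)=(a,b;0).$$

This polygon has area $ab-t^2/2$ and $h$-perimeter $2a+2b-t$. We also use the hexagon

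$$\mathcal H=\{0\le x,y\le4,\ 3\le x+y\le6\}.$$

The twelve tiles are listed in Table 5.1.

**Table 5.1.** *A system of tiles for the dual formulation.*

| Tile | Parts | $P$ | $s$ | Cost | Cost $+\sum\Psi$ | $\psi$ |
|---|---|---|---|---|---|---|
| (16,12) | two (7,5), two (9,7;2) | 56, 40, 40 | 12, 7, 7 | 1353 | 2831 | 2841.6 |
| (7,5) | two (3,2), two (4,3;1) | 24, 17, 17 | 5, 3, 3 | 243.5 | 197.9 | 197.9 |
| (3,2) | two (3/2,2) | 10 | 2 | 22 | −22.4 | −22.4 |
| (9,7;2) | (5,7), (4,7;2) | 30 | 7 | 234.5 | 541.1 | 541.1 |
| (7,4;2) | (3,4), (4,4;2) | 20 | 4 | 88 | 108.7 | 108.7 |
| (4,3;1) | (2,3), (2,3;1) | 13 | 3 | 43.5 | −0.4 | −0.4 |
| (3,2;1) | (3/2,2), (3/2,2;1) | 9 | 2 | 20 | −21.575 | −21.5 |
| (4,3;2) | (2,3), (2,3;2) | 12 | 3 | 40.5 | −3.5 | −3.5 |
| (6,4;4) | (3,4;1), (3,3;3) | 16 | 3 | 52.5 | 31.9 | 32 |
| (3,3;3) | (2,3;2), (1,1;1) | 9 | 1 | 9.5 | −20.208… | −20.2 |
| (4,4;2) | (3,3;3), $\mathcal H$ | 14 | 3 | 46.5 | 20.7 | 20.7 |
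| $\mathcal H$ | (2,3;2), (2,3;1) | 11 | 3 | 37.5 | −5.6 | −5.6 |

The first two rows use bent cuts, with $t=2$ and $t=1$ respectively. Write the rectangle as $(2u+t,2v+t)$ and cut it along

$$(u,2v+t)\to(u,v+t)\to(u+t,v)\to(u+t,0).$$

This path has the same $h$-length as a straight vertical cut. Then cut the left part horizontally at height $v+t$ and the right part at height $v$. Each of these two cuts has length $u$, less than half the width of the rectangle.

In rows 3–10 there is one vertical cut, with the first listed part on its left. In row 11 the cut is along $x+y=3$. In row 12 it is along $x=2$, and the map $(x,y)\mapsto(x,-x-y)$ takes the right part to a translate of $(2,3;1)$.

Five parts are reduced copies of tiles. By (4.2), their values are

$$\Psi(3,4)=0,\qquad\Psi(\tfrac32,2)=-22.2,\qquad\Psi(2,3;2)=-21.6,$$

$$\Psi(\tfrac32,2;1)=-19.375,\qquad\Psi(1,1;1)=-\tfrac{20.2}{9}-3.7\log3=-8.108\ldots$$

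These give the sixth column of the table. In every row it is at most $\psi$, as Lemma 4.1 requires. ∎

We do not believe that $7.4$ is optimal, and we have not determined $c_{\rm dual}$.

## 6. Storage for Other Restoration Models

Suppose that a Newton system is reduced to one unknown per pixel, and that its sparse part has a finite symmetric stencil generating $\mathbb Z^2$. Every nonempty packing is then a single loop, so $W$ is the convex hull of the stencil. Thus deleting couplings from the stencil does not change the leading term of the optimal storage, as long as the extreme points remain and the graph stays connected. Since planarity was not used, this applies to the wider stencils of [10, section 6].

The second-order model with integrand $|u_{xx}|+|u_{yy}|$, discretized by three-point differences, has the stencil $\{\pm e_i,\pm2e_i\}$. Its hull is a parallelogram of area 8, so the minimum storage is

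$$(8+5\sqrt2+o(1))\,n^2\log n.$$

The constant is less than half of the value 31 given by ordinary nested dissection with horizontal and vertical separators two pixels wide. Adding the term $2|u_{xy}|$, discretized by forward differences, adds the couplings $(\pm1,\pm1)$. These lie in the hull, so the leading term is unchanged.

For TV deblurring with a fixed kernel of finite support $\mathcal B$, the polygon is

$$W=\operatorname{conv}\bigl((\mathcal B-\mathcal B)\cup W_{\rm dual}\bigr).$$

The bounds (1.2) determine the optimal constant within a factor of 1.38 for every such kernel. For a full $k\times k$ kernel with $k\ge2$, it is exactly $\kappa_0(k-1)^2$.

## Appendix

In this appendix we prove (4.5). We may assume that $m_1,m_2>0$. Let $a_i,b_i$ be the measures of the projections of $A_i$, and let $x,y$ be the measures of their overlaps. Then $A$ has projections of measure $a_1+a_2-x$ and $b_1+b_2-y$. The left side of (4.5) expands to

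$$\begin{aligned}\Delta={}&\bigl[\tfrac52a_1a_2-\tfrac12x(a_1+a_2)-\tfrac14x^2\bigr]+\bigl[\tfrac52b_1b_2-\tfrac12y(b_1+b_2)-\tfrac14y^2\bigr]\\&+2(a_1b_2+a_2b_1)-xy.\end{aligned}$$

Put

$$g=\sqrt{a_1a_2b_1b_2},\quad\alpha=\sqrt{\frac{\min a_i}{\max a_i}},\quad\beta=\sqrt{\frac{\min b_i}{\max b_i}},\quad\xi=\frac{x}{\sqrt{a_1a_2}},\quad\eta=\frac{y}{\sqrt{b_1b_2}}.$$

Then $0\le\xi\le\alpha\le1$ and $0\le\eta\le\beta\le1$. The two brackets equal $a_1a_2f_\alpha(\xi)$ and $b_1b_2f_\beta(\eta)$, where

$$f_\alpha(\xi)=\tfrac52-\tfrac12\xi(\alpha+\alpha^{-1})-\tfrac14\xi^2\ \ge\ f_\alpha(\alpha)=2-\tfrac34\alpha^2\ \ge\ \tfrac54.$$

By rearrangement, $a_1b_2+a_2b_1\ge g(\alpha/\beta+\beta/\alpha)$.

Each $A_i$ lies in the product of its projections, and these two products overlap in area $xy$. Hence the deficits $d_i=a_ib_i-m_i\ge0$ satisfy $d_1+d_2\ge xy=g\xi\eta$. Since $a_ib_i\le g/(\alpha\beta)$, the arithmetic-geometric mean inequality gives

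$$\sqrt{m_1m_2}\le g\Bigl(1-\frac{d_1}{2a_1b_1}-\frac{d_2}{2a_2b_2}\Bigr)\le g\bigl(1-\tfrac12\alpha\beta\xi\eta\bigr).$$

Applying the same inequality to the two brackets, we see that it suffices to prove

$$\Phi(\xi,\eta):=2\sqrt{f_\alpha(\xi)f_\beta(\eta)}+2\Bigl(\frac\alpha\beta+\frac\beta\alpha\Bigr)+\xi\eta\bigl(\tfrac12\kappa_0\alpha\beta-1\bigr)\ge\kappa_0.$$

The function $\Phi$ is concave in each variable separately, so we need only check the corners of $[0,\alpha]\times[0,\beta]$. If $\xi=0$ or $\eta=0$, then

$$\Phi\ge2\sqrt{\tfrac52\cdot\tfrac54}+4=\kappa_0.$$

At the remaining corner, put $z=\alpha\beta$ and $d=(\alpha-\beta)^2$. Then

$$f_\alpha(\alpha)f_\beta(\beta)=\bigl(2-\tfrac34z\bigr)^2-\tfrac32d.$$

Both $2-\frac34z$ and the square root of the left side are at least $5/4$. That square root is therefore at least $2-\frac34z-\frac35d$. Also $\alpha/\beta+\beta/\alpha=2+d/z\ge2+d$. Consequently

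$$\Phi(\alpha,\beta)\ge8-\tfrac52z+\tfrac12\kappa_0z^2\ge8-\frac{25}{8\kappa_0}>7.58>\kappa_0.\qquad∎$$

## References

[1] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] B. Barber and J. Erde, *Isoperimetry in integer lattices*, Discrete Analysis, 2018, paper 7.

[3] J. Blair and B. Peyton, *An introduction to chordal graphs and clique trees*, in Graph Theory and Sparse Matrix Computation, Springer, 1993, pp. 1–29.

[4] A. Braides, S. Conti, and A. Garroni, *Density of polyhedral partitions*, Calc. Var. Partial Differential Equations, 56 (2017), article 28.

[5] F. Chung and D. Mumford, *Chordal completions of planar graphs*, J. Combin. Theory Ser. B, 62 (1994), pp. 96–106.

[6] R. Gardner, *The Brunn–Minkowski inequality*, Bull. Amer. Math. Soc., 39 (2002), pp. 355–405.

[7] A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973), pp. 345–363.

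[8] J. Gilbert, *Some nested dissection order is nearly optimal*, Inform. Process. Lett., 26 (1988), pp. 325–328.

[9] J. Gilbert, D. Rose, and A. Edenbrandt, *A separator theorem for chordal graphs*, SIAM J. Algebraic Discrete Methods, 5 (1984), pp. 306–313.

[10] D. Goldfarb and W. Yin, *Second-order cone programming methods for total variation-based image restoration*, SIAM J. Sci. Comput., 27 (2005), pp. 622–645. Section and equation numbers refer to the preprint of May 25, 2004.

[11] A. Hoffman, M. Martin, and D. Rose, *Complexity bounds for regular finite difference and finite element grids*, SIAM J. Numer. Anal., 10 (1973), pp. 364–369.

[12] R. Kenyon, A. Okounkov, and S. Sheffield, *Dimers and amoebae*, Ann. of Math., 163 (2006), pp. 1019–1056.

[13] R. Lipton, D. Rose, and R. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979), pp. 346–358.

[14] I. Markov and Y. Shi, *Simulating quantum computation by contracting tensor networks*, SIAM J. Comput., 38 (2008), pp. 963–981.

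[15] A. Pełczyński and S. Szarek, *On parallelepipeds of minimal volume containing a convex symmetric body in $\mathbb R^n$*, Math. Proc. Cambridge Philos. Soc., 109 (1991), pp. 125–148.

[16] F. Topsøe, *Bounds for entropy and divergence for distributions over a two-element set*, J. Inequal. Pure Appl. Math., 2 (2001), article 25.
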